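\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dynamic Regret of Discounted VAW in RKHS via a Single Potential:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Rokhlin \& Karapetyants (2026) on the dynamic regret
of an ensemble of discounted Vovk--Azoury--Warmuth forecasters run on a
finite-dimensional subspace of a reproducing kernel Hilbert space. We give a
short self-contained analysis in which one telescoping potential handles both
the discounted forecasters and their aggregation.

The explicit inequality of that theorem turns out to be false as printed. We
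prove it, for the same algorithm and under the same hypotheses, with two
corrections: the hint errors are replaced by their nonincreasing envelope, and a
bounded term is added for nearly static comparators. Two counterexamples show
that neither correction can be omitted. In the first, the regret is at least of
order $T^{1/6}$, while the printed bound is $O(T^{1/12})$. Two other terms of the
printed bound prove unnecessary. The regret rates in the fast and slow
approximation regimes are obtained exactly as originally stated.
\end{abstract}

\section{Introduction}
The Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk2001,Azoury2001} competes
under the square loss with every fixed linear predictor in $\mathbb R^m$, and its
regret after $T$ rounds is $O(m\ln T)$. A version for a reproducing kernel
Hilbert space (RKHS) was given in \cite{Gammerman2004}, and its restrictions to
finite-dimensional subspaces were studied in \cite{Jezequel2019}.

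When the comparator moves, the learner has to forget old observations.
Discounted regression was considered in \cite{Chernov2010}. Bounds in terms of
the path length $P_T$ of the comparator are known for discounted Newton and
least-squares updates under boundedness assumptions \cite{Yuan2020,Wang2026}.
For the unconstrained problem, Jacobsen and Cutkosky \cite{Jacobsen2024} proposed
the discounted VAW (DVAW) forecaster with hints, whose tuned regret is
$O(m\ln T+\sqrt{mTP_T})$. In \cite{Rokhlin2025,RK2025} the discount factor is
learned by a second VAW forecaster. The resulting ensemble is called VE-DVAW.

Rokhlin and Karapetyants \cite{RK2026} run VE-DVAW on a subspace of an RKHS.
Their main result, \cite[Theorem~3]{RK2026}, bounds its dynamic regret, and all
their kernel-dependent rates are derived from it. Its proof is the last link of
a chain. First, \cite{Jacobsen2024} rewrites DVAW as mirror descent and estimates
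the resulting Bregman divergences. Next, \cite{RK2025} converts that bound into a
path-length bound and combines it with the static VAW theorem. Finally,
\cite{RK2026} projects the comparator onto the subspace. The simplest treatment
of the first link that we know is that of Xie, Zhang, Zhao and Zhou
\cite{Xie2026}, for zero hints. They apply the static VAW theorem to exponentially
rescaled data, obtain a discounted regret bound at every time, and pass to
dynamic regret by a reduction theorem built on an identity of \cite{Ahn2024}.

In this paper the dynamic regret is bounded directly, round by round, by the
decrease of one nonnegative potential. This removes the mirror descent
reformulation, the rescaling, the discounted-to-dynamic reduction and the
separate conversion to path length. The static VAW theorem is no longer an input,
since it is a special case of the same computation. We use nothing beyond
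elementary linear algebra and the reproducing property.

Several ingredients are borrowed. Tracking the minimum of the cumulative loss is
classical for VAW \cite{Azoury2001,Forster1999} and underlies the strong
Follow-the-Regularized-Leader lemma \cite{McMahan2017},
\cite[Chapter~7]{Orabona2019}. The determinant estimate is standard
\cite[Chapter~11]{Cesa2006}, also with discounting \cite{Russac2019}. The choice
of a grid point and the estimate of the size of the predictions follow
\cite{Jacobsen2024,Rokhlin2025}, and the projection step follows \cite{RK2026}.

We do not prove the inequality of \cite[Theorem~3]{RK2026} literally, because it
is false. It has two independent defects. One is inherited from
\cite[Theorem~3.1]{Jacobsen2024} and concerns the dependence on the hint errors.
The other is a missing term caused by the upper end of the discount grid. Our
Theorem~\ref{thm:main} corrects these two points and is otherwise at least as
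strong as the printed statement. Its consequences
\cite[Corollary~1, Theorems~4 and~5]{RK2026} hold without any change.

Section~2 contains the potential argument (Lemma~\ref{lem:potential}). In
Section~3 we deduce Theorem~\ref{thm:main} and the rates in both approximation
regimes. Section~4, which is not needed for these proofs, gives the two
counterexamples.

\section{A potential for the discounted VAW forecaster}
In round $t=1,\dots,T$ the learner sees a vector $z_t\in\mathbb R^m$ and an
arbitrary hint $\tilde y_t\in\mathbb R$, predicts $\hat y_t$, and then observes
$y_t\in\mathbb R$. Write $\Delta_t=y_t-\tilde y_t$ and
$\ell_t(w)=\frac12(y_t-\langle w,z_t\rangle)^2$. For comparators
$u_1,\dots,u_T\in\mathbb R^m$, the dynamic regret and the path length are
\[
R_T(u_{1:T})=\sum_{t=1}^T\Bigl(\frac12(y_t-\hat y_t)^2-\ell_t(u_t)\Bigr),
\qquad
P_T(u_{1:T})=\sum_{t=2}^{T}\|u_t-u_{t-1}\|_2 .
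\]
Given $\lambda>0$ and $\gamma\in(0,1]$, let $F_0(w)=\frac\lambda2\|w\|_2^2$ and
$F_t=\gamma F_{t-1}+\ell_t$. The DVAW forecaster $\mathcal A_\gamma(\lambda)$
predicts
\begin{equation}\label{eq:dvaw}
\hat y_t=\langle w_t,z_t\rangle,\qquad
w_t=\arg\min_{w\in\mathbb R^m}
\Bigl\{\frac12(\tilde y_t-\langle w,z_t\rangle)^2+\gamma F_{t-1}(w)\Bigr\}.
\end{equation}
The case $\gamma=1$, $\tilde y_t=0$ is the standard VAW forecaster. Both the
motion of the comparator and, later, its projection will be controlled by the
inequality
\begin{equation}\label{eq:lipschitz}
\frac12(y-p)^2-\frac12(y-q)^2=(q-p)\Bigl(y-\frac{p+q}2\Bigr)\le (Y+M)|p-q|,
\qquad |y|\le Y,\quad |p|,|q|\le M.
\end{equation}

\begin{lemma}\label{lem:potential}
Let $\|z_t\|_2\le a$, $|y_t|\le Y$, $\|u_t\|_2\le R$ and $|\Delta_t|\le D_t$,
where $D_1\ge\dots\ge D_T$. Put
\[
G=a(aR+Y),\qquad \Gamma=\sum_{j=1}^T\gamma^j,\qquad
D_{1:T}^2=\sum_{t=1}^TD_t^2,\qquad
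\Lambda=m\ln\Bigl(1+\frac1{\lambda m}\sum_{t=1}^T\|z_t\|_2^2\Bigr).
\]
Then
\begin{equation}\label{eq:lemma}
R_T^{\mathcal A_\gamma(\lambda)}(u_{1:T})\le
\Gamma G\,P_T(u_{1:T})+\frac m2D_{1:T}^2\ln\frac1\gamma
+\frac\lambda2R^2+\frac12D_1^2\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Denote by $F_t^*$ the minimum of the quadratic function $F_t$ and by $\Sigma_t$
its Hessian, so that $\Sigma_0=\lambda I$ and
$\Sigma_t=\gamma\Sigma_{t-1}+z_tz_t^\top$. With $u_0=u_1$ and $D_0=D_1$, define
\[
U_t=\gamma^t\frac\lambda2R^2+\sum_{s=1}^t\gamma^{t-s}\ell_s(u_t),\qquad
J_t=\Lambda-\ln\det(\Sigma_t/\lambda),\qquad
\Phi_t=(U_t-F_t^*)+\frac12D_t^2J_t .
\]
Both parts of the potential $\Phi_t$ are nonnegative, because
$U_t\ge F_t(u_t)$ and
$\det\Sigma_t\le(\operatorname{tr}\Sigma_t/m)^m\le\lambda^me^\Lambda$.

Put $h_t=z_t^\top\Sigma_t^{-1}z_t\ge0$. The optimality condition in
\eqref{eq:dvaw} says that $\nabla F_t(w_t)=-\Delta_tz_t$. Since
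$F_t-F_t^*=\frac12\nabla F_t^\top\Sigma_t^{-1}\nabla F_t$, we get
\begin{equation}\label{eq:step1}
\ell_t(w_t)=F_t(w_t)-\gamma F_{t-1}(w_t)\le F_t^*+\frac12D_t^2h_t-\gamma F_{t-1}^* .
\end{equation}
Taking determinants in $\gamma\Sigma_{t-1}=\Sigma_t-z_tz_t^\top$ gives
$\gamma^m\det\Sigma_{t-1}=(1-h_t)\det\Sigma_t$, whence
\begin{equation}\label{eq:step2}
h_t\le-\ln(1-h_t)=m\ln(1/\gamma)+J_{t-1}-J_t .
\end{equation}
By \eqref{eq:lipschitz},
\begin{equation}\label{eq:step3}
U_t-\gamma U_{t-1}
=\ell_t(u_t)+\sum_{s=1}^{t-1}\gamma^{t-s}\bigl(\ell_s(u_t)-\ell_s(u_{t-1})\bigr)
\le\ell_t(u_t)+\Gamma G\|u_t-u_{t-1}\|_2 .
\end{equation}
Add \eqref{eq:step1} and \eqref{eq:step3}, and insert \eqref{eq:step2}. As
$\gamma(U_{t-1}-F_{t-1}^*)+\frac12D_t^2J_{t-1}\le\Phi_{t-1}$, the result is
\[
\ell_t(w_t)-\ell_t(u_t)\le\Phi_{t-1}-\Phi_t
+\Gamma G\|u_t-u_{t-1}\|_2+\frac m2D_t^2\ln\frac1\gamma .
\]
Sum over $t$ and use $\Phi_T\ge0$ and $\Phi_0=\frac\lambda2R^2+\frac12D_1^2\Lambda$.
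\end{proof}

The lemma also covers aggregation. Let standard VAW be run on vectors
$q_t\in\mathbb R^p$, whose coordinates are the predictions of $p$ experts. Taking
$\gamma=1$, $D_t=Y$ and a fixed coordinate vector as the comparator, we see that
its total loss exceeds that of any expert by at most
\begin{equation}\label{eq:aggregation}
\frac\lambda2+\frac{pY^2}2\ln\Bigl(1+\frac1{\lambda p}\sum_{t=1}^T\|q_t\|_2^2\Bigr).
\end{equation}
The sum under the logarithm is controlled by the experts' regrets against zero.
Indeed, $\hat y_t^2\le2(y_t-\hat y_t)^2+2y_t^2$, so every forecaster satisfies
\begin{equation}\label{eq:size}
\sum_{t=1}^T\hat y_t^2\le4R_T(0)+4TY^2 .
\end{equation}

The VE-DVAW ensemble $\mathcal A(\lambda)$ is defined as follows. Fix $b>1$. The
experts are the hint $\tilde y_t$ and the forecasters $\mathcal A_\gamma(\lambda)$
with
\begin{equation}\label{eq:grid}
\gamma=\frac{\eta}{1+\eta},\qquad
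\eta\in\bigl\{\min(2mb^i,mT):\ i=0,1,2,\dots\bigr\}.
\end{equation}
There are $N=O(\ln T)$ experts in all. Their predictions form a vector
$\mathbf z_t\in\mathbb R^N$, and $\mathcal A(\lambda)$ is standard VAW with
parameter $\lambda$ run on $q_t=\mathbf z_t$. We write
$Z_T^2=\sum_{t=1}^T\|\mathbf z_t\|_2^2$.

\section{The RKHS bound via finite-dimensional subspaces}
Let $\mathcal H$ be an RKHS on a set $X$, with kernel $k$ and
$\kappa=\sup_{x}\sqrt{k(x,x)}<\infty$. Let $V_m\subset\mathcal H$ be a subspace
with orthonormal basis $g_1,\dots,g_m$ and orthogonal projector $\Pi$. Its
feature map and approximation error are
\[
\Psi_{V_m}(x)=(g_1(x),\dots,g_m(x)),\qquad
\mathcal E(V_m)=\sup_{x\in X}\|(I-\Pi)k(\cdot,x)\|_{\mathcal H}\le\kappa .
\]
For inputs $x_t\in X$ and comparators $f_t\in\mathcal H$, put
\[
R_T(f_{1:T})=\frac12\sum_{t=1}^T\bigl((y_t-\hat y_t)^2-(y_t-f_t(x_t))^2\bigr),
\qquad
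P=\sum_{t=2}^{T}\|f_t-f_{t-1}\|_{\mathcal H}.
\]

\subsection{VE-DVAW on a fixed subspace}

\begin{theorem}\label{thm:main}
Let $|y_t|\le Y$, $|\tilde y_t|\le\tilde Y$ and $\|f_t\|_{\mathcal H}\le R_f$ for
all $t$. Put
\[
D_t=\max_{t\le s\le T}|\Delta_s|,\qquad
S=\sqrt{\frac m2\,\kappa(\kappa R_f+Y)\,P\,D_{1:T}^2}.
\]
Then VE-DVAW with features $z_t=\Psi_{V_m}(x_t)$ satisfies
\begin{align}
R_T^{\mathcal A(\lambda)}(f_{1:T})\le{}&
\frac\lambda2+\frac{NY^2}2\ln\Bigl(1+\frac{Z_T^2}{\lambda N}\Bigr)
+S+\max\Bigl\{bS,\frac{D_1^2}2\Bigr\}\nonumber\\
&+\frac\lambda2R_f^2+\frac m2D_1^2\ln\Bigl(1+\frac{\kappa^2T}{\lambda m}\Bigr)
+TR_f(Y+\kappa R_f)\,\mathcal E(V_m),\label{eq:main}
\end{align}
and
\begin{equation}\label{eq:Z}
Z_T^2\le T\tilde Y^2+(N-1)\Bigl[4TY^2+T(Y+\tilde Y)^2
+2m(Y+\tilde Y)^2\ln\Bigl(1+\frac{\kappa^2T}{\lambda m}\Bigr)\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
The coordinate map $f\mapsto(\langle f,g_j\rangle_{\mathcal H})_{j\le m}$ is a
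linear contraction. It sends $k(\cdot,x_t)$ to $z_t$, and $f_t$ to a vector $u_t$
with $\langle u_t,z_t\rangle=(\Pi f_t)(x_t)$. Thus $\|z_t\|_2\le\kappa$,
$\|u_t\|_2\le R_f$, $P_T(u_{1:T})\le P$, and
\[
|f_t(x_t)-\langle u_t,z_t\rangle|
=|\langle f_t,(I-\Pi)k(\cdot,x_t)\rangle_{\mathcal H}|\le R_f\,\mathcal E(V_m).
\]
By \eqref{eq:lipschitz} with $M=\kappa R_f$, replacing $f_{1:T}$ by $u_{1:T}$
costs at most the last term of \eqref{eq:main}. By \eqref{eq:aggregation},
replacing the ensemble by any one expert costs at most the first two terms.

It remains to choose the expert. Put $A=\kappa(\kappa R_f+Y)P$ and
$B=\frac m2D_{1:T}^2$. For a grid point $\eta$ we have $\Gamma\le\eta$ and
$\ln(1/\gamma)\le1/\eta$, so Lemma~\ref{lem:potential} gives
\begin{equation}\label{eq:expert}
R_T^{\mathcal A_\gamma(\lambda)}(u_{1:T})\le\eta A+\frac B\eta+\frac\lambda2R_f^2
+\frac m2D_1^2\ln\Bigl(1+\frac{\kappa^2T}{\lambda m}\Bigr).
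\end{equation}
Since $AB=S^2$, an inequality $cA>S$ implies $B\le cS$. Take the largest grid
point with $\eta A\le S$. If $\eta=mT$, then $B/\eta\le D_1^2/2$. If $\eta<mT$,
then $b\eta A>S$, and so $B/\eta\le bS$. If there is no such grid point, then
$2mA>S$, and the total loss of the hint is at most $B/m\le2S\le S+bS$. This
proves \eqref{eq:main}.

For $T\ge2$ all grid points satisfy $\eta\ge2m$. Apply \eqref{eq:expert} to the
zero comparator, with $A=R_f=0$ and $D_t\le Y+\tilde Y$. Then \eqref{eq:size}
bounds the contribution of each DVAW expert to $Z_T^2$ by the bracket in
\eqref{eq:Z}. The hint contributes at most $T\tilde Y^2$. For $T=1$ all experts
predict between $0$ and $\tilde y_1$, and \eqref{eq:Z} is immediate.
\end{proof}

\begin{remark}\label{rem:comparison}
The statement of \cite[Theorem~3]{RK2026} consists of \eqref{eq:Z} and of
\eqref{eq:main} with $S+\max\{bS,D_1^2/2\}$ replaced by
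\begin{equation}\label{eq:printed}
(1+b)\sqrt{\frac m2\,\kappa(\kappa R_f+Y)\,P\,\Delta_{1:T}^2}
+\lambda R_fP+\frac T2R_f^2\,\mathcal E(V_m)^2,
\qquad \Delta_{1:T}^2=\sum_{t=1}^T\Delta_t^2 .
\end{equation}
We call this the \emph{printed bound}. Theorem~\ref{thm:main} dispenses with the
last two terms of \eqref{eq:printed} and makes two corrections.

The first replaces $\Delta_{1:T}^2$ by $D_{1:T}^2$. Both are at most
$T(Y+\tilde Y)^2$, and they coincide if $|\Delta_t|$ is nonincreasing, for instance
for labels $\pm Y$ and zero hints.

The second is the maximum with $D_1^2/2$. It adds at most $\frac12(Y+\tilde Y)^2$,
a term which is present in the earlier bound of \cite[Lemma~4]{Rokhlin2025}. It
disappears if $\mathcal A_1(\lambda)$ is added to the experts: in the case
$\eta=mT$ of the proof one takes $\gamma=1$ instead, for which the first two terms
of \eqref{eq:lemma} are at most $TA\le S$.
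\end{remark}

In the rest of this section $b,\lambda,\kappa,Y,\tilde Y,R_f$ are regarded as
constants, and $T\ge3$.

\begin{corollary}\label{cor:rough}
In the setting of Theorem~\ref{thm:main}, uniformly in $m\ge1$,
\[
R_T^{\mathcal A(\lambda)}(f_{1:T})
=O\Bigl((\ln T)^2+\sqrt{mTP}+m\ln\Bigl(1+\frac Tm\Bigr)+T\,\mathcal E(V_m)\Bigr).
\]
\end{corollary}

\begin{proof}
From \eqref{eq:Z} and $\ln(1+x)\le x$ we get $Z_T^2/N=O(T)$. Insert this,
$N=O(\ln T)$ and $D_t\le Y+\tilde Y$ into \eqref{eq:main}.
\end{proof}

\subsection{Rates in the fast and slow regimes}
We now recover \cite[Theorems~4 and~5]{RK2026}. The hypotheses of
Theorem~\ref{thm:main} remain in force, and $(V_m)_{m\ge1}$ is a family of
subspaces with $\dim V_m=m$.

\begin{theorem}[Fast regime]\label{thm:fast}
Let $\mathcal E(V_m)\le C_1\exp(-C_2m^\alpha)$ with $C_2,\alpha>0$. For
$m=\lceil(\ln T/C_2)^{1/\alpha}\rceil$, VE-DVAW on $V_m$ has regret
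\[
R_T^{\mathcal A(\lambda)}(f_{1:T})
=O\Bigl(\sqrt{TP}\,(\ln T)^{\frac1{2\alpha}}+(\ln T)^{1+\frac1\alpha}+(\ln T)^2\Bigr).
\]
\end{theorem}

\begin{proof}
Here $T\mathcal E(V_m)\le C_1$, and Corollary~\ref{cor:rough} applies.
\end{proof}

\begin{theorem}[Slow regime]\label{thm:slow}
Let $\mathcal E(V_m)\le Cm^{-\beta}$ with $\beta>0$. Let $\overline{\mathcal A}$ be
standard VAW with regularization parameter $1$, whose experts are the VE-DVAW
ensembles on $V_m$ for all $m=1,2,4,\dots$ not exceeding $T^{1/(\beta+1)}$. Then
\[
R_T^{\overline{\mathcal A}}(f_{1:T})=O(Q),\qquad
Q=T^{\frac{\beta+1}{2\beta+1}}P^{\frac\beta{2\beta+1}}
+T^{\frac1{\beta+1}}(\ln T)^{\frac\beta{\beta+1}} .
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:rough}, each of the $O(\ln T)$ experts has $R_T(0)=O(T)$.
Hence, by \eqref{eq:size}, the aggregation cost \eqref{eq:aggregation} is
$O((\ln T)^2)$. For every available dimension $m$ we therefore have
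\[
R_T^{\overline{\mathcal A}}(f_{1:T})
=O\bigl((\ln T)^2+\sqrt{mTP}+m\ln T+Tm^{-\beta}\bigr).
\]
Define $\mu$ by $T\mu^{-\beta}=Q$. Comparing $Q$ with each of its two summands
gives
\[
\mu^{2\beta+1}P\le T,\qquad \mu^{\beta+1}\ln T\le T .
\]
These inequalities say that $\sqrt{\mu TP}\le Q$ and $\mu\ln T\le Q$. The second
also gives $\mu\le T^{1/(\beta+1)}$. Moreover, $P\le2R_fT$ implies $Q=O(T)$, so
$\mu$ is bounded away from zero. Thus some available $m$ is within a constant
factor of $\mu$, and for this $m$ all four terms are $O(Q)$.
\end{proof}

\section{Counterexamples to the printed bound}
In both examples the hints are zero and $V_m=\mathcal H$, so that
$\mathcal E(V_m)=0$. They therefore also apply to the finite-dimensional bound of
\cite{RK2025}, as quoted in \cite[Theorem~2]{RK2026}.

\subsection{Linear kernel: the hint errors}
We show that $D_{1:T}^2$ cannot be replaced by $\Delta_{1:T}^2$ in
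Theorem~\ref{thm:main}, even if the whole bound is multiplied by a constant. Fix
any $\lambda>0$ and $b>1$. Take $k(x,x')=\langle x,x'\rangle$ on $X=[-1,1]^2$, so
that $m=2$, $z_t=x_t$ and $f_t=\langle u_t,\cdot\rangle$. Let $L=n^5$ and repeat
the following block of $2L+1$ rounds $n$ times:
\[
\begin{array}{l|ccc}
 & x_t & y_t & u_t\\ \hline
\text{first $L$ rounds} & (0,1) & 0 & (1,0)\\
\text{next $L$ rounds} & (1/n,1) & 0 & (1,-1/n)\\
\text{last round} & (1,0) & 1 & (1,0)
\end{array}
\]
The comparator has zero loss, and
\[
T=n(2n^5+1),\qquad Y=1,\qquad \kappa=R_f=\sqrt2,\qquad P=2,\qquad \Delta_{1:T}^2=n .
\]
Since $N=O(\ln n)$ and $Z_T^2=O(NT)$ by \eqref{eq:Z}, the printed bound is
$O(\sqrt n)$, with or without the second correction.

Let $t$ be the last round of a block, let $\gamma\in(0,1]$ be arbitrary, and write
$w_t=(p,q)$. Then $\mathcal A_\gamma(\lambda)$ predicts $p$. In the objective
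\eqref{eq:dvaw}, the preceding $2L$ rounds have weights at least $\gamma^{2L}$. The
earlier rounds with nonzero labels, fewer than $n$ in number, have weights at most
$\gamma^{2L}$. Comparing the values of the objective at $w_t$ and at $0$, and
dividing by $\gamma^{2L}/2$, we obtain
\[
\frac{Lp^2}{2n^2}\le L\Bigl(q^2+\Bigl(\frac pn+q\Bigr)^2\Bigr)\le n .
\]
Thus $p^2\le2/n^2$ for every discount factor, and $\|\mathbf z_t\|_2^2\le2N/n^2$.
The same comparison with $0$ shows that the weight vector $\alpha_t$ of the
aggregating VAW forecaster satisfies $\lambda\|\alpha_t\|_2^2\le n$. Hence the
ensemble's prediction obeys
\[
\hat y_t^2=\langle\alpha_t,\mathbf z_t\rangle^2\le\frac{2N}{\lambda n}\to0,
\qquad n\to\infty .
\]
This holds in each of the $n$ rounds with $y_t=1$. Consequently
$R_T^{\mathcal A(\lambda)}(f_{1:T})\ge(\frac12-o(1))\,n$, which exceeds the printed
bound for large $n$.

\begin{remark}
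The same data refute the underlying bound for a single forecaster. For
$\gamma=9/10$ the regret of $\mathcal A_\gamma(\lambda)$ is at least
$(\frac12-o(1))n$, whereas the bounds displayed in \cite[Theorem~3.1]{Jacobsen2024}
and \cite[Theorem~2]{Xie2026} equal $n\ln(10/9)+O(1)$ and $n/9+O(1)$, respectively.
The obstruction is visible in \eqref{eq:step2}. For $\gamma<1$ the determinant of
$\Sigma_t$ may decrease, so the increments $J_{t-1}-J_t$ change sign, and
$\max_t\Delta_t^2$ cannot be pulled out of $\sum_t\Delta_t^2(J_{t-1}-J_t)$.
Nonincreasing weights avoid this difficulty. By Lemma~\ref{lem:potential}, the
worst-case rate $O(m\ln T+\sqrt{mTP_T})$ is not affected.
\end{remark}

\subsection{Constant kernel: the end of the grid}
We show that $\max\{bS,D_1^2/2\}$ cannot be replaced by $bS$ in \eqref{eq:main}.
Take $k\equiv\kappa^2$ on $X=[0,1]$, so that $m=1$, $g_1\equiv\kappa$ and
$z_t=\kappa$. Let
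\[
T=5,\quad b=3,\quad \lambda=\frac32,\quad f_t=2g_1,\quad
y_t=\frac{\sigma_t}\kappa,\quad (\sigma_1,\dots,\sigma_5)=(1,1,1,1,-1).
\]
Then $R_f=2$, $P=S=0$ and $Y=|\Delta_t|=D_t=1/\kappa$, so the first correction
plays no role. The discount factors are $2/3$ and $5/6$, and $N=3$.

Let $\kappa\to0$. The DVAW weight
$w_t=\Sigma_t^{-1}\sum_{s<t}\gamma^{t-s}\sigma_s$ tends to
$\lambda^{-1}\sum_{s<t}\gamma^{-s}\sigma_s$. Hence $\mathbf z_t\to0$, while the
vectors $y_t\mathbf z_t$ have limits $v_t\in\mathbb R^3$ with
\[
\sum_{t=1}^5v_t=\frac1\lambda\bigl(0,\,c(3/2),\,c(6/5)\bigr),\qquad
c(\xi)=\sum_{1\le s<t\le5}\xi^s\sigma_s\sigma_t=2\xi+\xi^2-\xi^4 .
\]
The aggregating weight
$\alpha_t=(\lambda I+\sum_{s\le t}\mathbf z_s\mathbf z_s^\top)^{-1}
\sum_{s<t}y_s\mathbf z_s$ tends to $\lambda^{-1}\sum_{s<t}v_s$. Therefore
\[
R_T^{\mathcal A(\lambda)}(f_{1:T})=\sum_{t=1}^5y_t(2\kappa-\hat y_t)+o(1)
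\to6-\frac1\lambda\sum_{1\le s<t\le5}\langle v_s,v_t\rangle .
\]
The printed bound tends to
\[
\frac\lambda2+\frac1{2\lambda}\sum_{t=1}^5\|v_t\|_2^2+2\lambda+\frac5{2\lambda}
=\frac{65}{12}+\frac1{2\lambda}\sum_{t=1}^5\|v_t\|_2^2 .
\]
Since $c(3/2)=0.1875$ and $c(6/5)=1.7664$, the regret minus the printed bound
tends to
\[
\frac7{12}-\frac1{2\lambda}\Bigl\|\sum_{t=1}^5v_t\Bigr\|_2^2
=\frac7{12}-\frac4{27}\bigl(0.1875^2+1.7664^2\bigr)>\frac1{10}.
\]
So the printed bound fails for all sufficiently small $\kappa$.

\section{Conclusion}
One potential inequality suffices to analyze all levels of the subspace method:
the discounted forecasters, the aggregation over discount factors and the
aggregation over dimensions. It yields the reduction theorem of \cite{RK2026} with
two corrections, neither of which can be omitted. The bounds for particular kernels
in \cite[Sections~4--6]{RK2026} use the online analysis only through
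Corollary~\ref{cor:rough}, Theorems~\ref{thm:fast} and~\ref{thm:slow}, and the
aggregation step in the proof of the latter. The corrections do not affect them.

Our first counterexample concerns the forecasters \eqref{eq:dvaw} and their VAW
ensemble. It leaves open whether a modified discounting scheme can achieve the
dependence on $\Delta_{1:T}^2$ stated in \eqref{eq:printed}.

\begin{thebibliography}{99}

\bibitem{Ahn2024}
K.~Ahn, Z.~Zhang, Y.~Kook and Y.~Dai.
Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise.
\emph{ICML}, 2024.

\bibitem{Azoury2001}
K.~S.~Azoury and M.~K.~Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of distributions.
\emph{Machine Learning} 43 (2001), 211--246.

\bibitem{Cesa2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Chernov2010}
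A.~Chernov and F.~Zhdanov.
Prediction with expert advice under discounted loss.
\emph{ALT}, 2010. arXiv:1005.1918.

\bibitem{Forster1999}
J.~Forster.
On relative loss bounds in generalized linear regression.
\emph{Fundamentals of Computation Theory}, 1999.

\bibitem{Gammerman2004}
A.~Gammerman, Y.~Kalnishkan and V.~Vovk.
On-line prediction with kernels and the complexity approximation principle.
\emph{UAI}, 2004.

\bibitem{Jacobsen2024}
A.~Jacobsen and A.~Cutkosky.
Online linear regression in dynamic environments via discounting.
\emph{ICML}, PMLR 235 (2024), 21083--21120. arXiv:2405.19175.

\bibitem{Jezequel2019}
R.~J\'ez\'equel, P.~Gaillard and A.~Rudi.
Efficient online learning with kernels for adversarial large scale problems.
\emph{NeurIPS}, 2019.

\bibitem{McMahan2017}
H.~B.~McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research} 18(90) (2017), 1--50.

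\bibitem{Orabona2019}
F.~Orabona.
\emph{Online Learning: A Modern Introduction Using Convex Optimization}.
arXiv:1912.13213.

\bibitem{Rokhlin2025}
D.~B.~Rokhlin.
A hierarchical Vovk--Azoury--Warmuth forecaster with discounting for online regression in RKHS.
arXiv:2506.22631, 2025.

\bibitem{RK2025}
D.~B.~Rokhlin and G.~A.~Karapetyants.
Ensembling discounted VAW experts with a VAW meta-learner for adaptive online linear regression.
2025. Results cited as quoted in \cite[Section~2]{RK2026}.

\bibitem{RK2026}
D.~B.~Rokhlin and G.~A.~Karapetyants.
Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation.
arXiv:2604.25021, 2026.

\bibitem{Russac2019}
Y.~Russac, C.~Vernade and O.~Capp\'e.
Weighted linear bandits for non-stationary environments.
\emph{NeurIPS}, 2019.

\bibitem{Vovk2001}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review} 69 (2001), 213--248.

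\bibitem{Wang2026}
Y.~Wang, Y.~Goude and Q.~Yao.
Hedging memory horizons for non-stationary prediction via online aggregation.
arXiv:2605.06541, 2026.

\bibitem{Xie2026}
Y.-F.~Xie, Y.-J.~Zhang, P.~Zhao and Z.-H.~Zhou.
Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer.
arXiv:2602.08372, 2026.

\bibitem{Yuan2020}
J.~Yuan and A.~Lamperski.
Trading-off static and dynamic regret in online least-squares and beyond.
\emph{AAAI}, 2020. arXiv:1909.03118.

\end{thebibliography}
\end{document}
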